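\documentclass{amsart}
\usepackage{amsmath,amsfonts,geometry,tikz}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Ma}{\mathbf{M}_{\alpha}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\begin{document}
\title{The Loops Forced By Exchange Value In A Transport System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We determine how many loops a transport system without directed cycles may need in order to have a positive exchange value, in the sense of Xia and Xu, when each consumer has her own supplier. Fix $\alpha,\epsilon\in(0,1)$, $\Lambda\geq 2$ and a power of two $n\geq4$. We construct an economy with $n$ sources and $n$ consumers whose $\Ma$-cheapest system consists of $n$ disjoint segments. The full exchange value is available for less than $1+\epsilon$ times the minimal cost. Yet every system that has a positive exchange value and costs at most $\Lambda$ times the minimum has at least $\frac n2\log_2 n-n+1$ independent loops. No system without directed cycles that serves a one-to-one plan has more. In a symmetric variant, defined for every even $n\geq4$, a system without directed cycles can have a positive exchange value within the same budget if and only if $n$ is a power of two.
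\end{abstract}
\maketitle

\section{Introduction}

Ramified optimal transportation (e.g. \cite{gilbert}, \cite{xia1}, \cite{msm}, \cite{book}) studies networks whose cost $\Ma$ is concave in the load of each edge. One of its basic facts is that loops can be removed without raising the cost (\cite[Proposition 2.1]{xia1}). Hence, between $k$ sources and $\ell$ targets, it is enough to search among forests with at most $k+\ell-2$ branching points (see \cite[Propositions 1.7 and 1.8]{survey}).

Xia and Xu \cite{XX} attached a second quantity to a transport system $G$. Its \textit{exchange value} $\V(G)$ is the gain that consumers can make by trading goods in transit, with the load of every edge held fixed. They showed that $\V$ is maximized by a star $\bar G$ that sends everything through one hub. They proposed to minimize $H_{\alpha,\sigma}=\Ma-\sigma\V$, noted that the methods for a fixed topology still apply, and showed with two sources and two consumers that the best topology may change. Since $\Ma$ is minimized by a forest and $\V$ is maximized by a tree, one may hope to complete their results by a reduction to forests, or to graphs with $O(k+\ell)$ loops, perhaps at the loss of a bounded factor in cost and in value.

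We show that there is no such reduction. Consider first four towns, each having one source $x_j$ and one nearby consumer $y_j$ who buys only the local good. Towns 1 and 2 are large, while towns 3 and 4 are very small. Every consumer would give up some of her own good for a balanced basket of the other three. A hub permits this trade, but at least one large shipment must travel far to reach it. It is much cheaper to leave the large shipments at home and let the small ones visit both of them, in opposite orders, as in Figure \ref{fig}. The resulting system has a loop.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,xscale=1.5,yscale=0.9]
\node (x1) at (0,1.4) {$x_1$}; \node (y1) at (4,1.4) {$y_1$};
\node (x2) at (0,0) {$x_2$}; \node (y2) at (4,0) {$y_2$};
\node (x3) at (0,2.2) {$x_3$}; \node (y3) at (4,-0.8) {$y_3$};
\node (x4) at (0,-0.8) {$x_4$}; \node (y4) at (4,2.2) {$y_4$};
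\draw[->,line width=1.6pt] (x1)--(y1);
\draw[->,line width=1.6pt] (x2)--(y2);
\draw[->] (x3)--(1.2,1.4)--(2.8,0)--(y3);
\draw[->] (x4)--(1.2,0)--(2.8,1.4)--(y4);
\foreach \x in {1.2,2.8} \foreach \y in {0,1.4}
  \node[circle,fill,inner sep=2pt] at (\x,\y) {};
\end{tikzpicture}
\caption{The system for four towns, drawn schematically. Only the four dots are junctions.}
\label{fig}
\end{figure}

Our main result, Theorem \ref{main}, extends this example to every power of two $n\geq 4$ and every $\alpha\in(0,1)$. Given $\epsilon$ and $\Lambda$, it provides an economy of $n$ towns in which the full exchange value can be had for less than $1+\epsilon$ times the minimal cost. In the same economy, every system that costs at most $\Lambda$ times the minimum and has any exchange value at all has at least
\begin{equation}
L(n):=\frac n2\log_2 n-n+1 \label{L}
\end{equation}
independent loops. This number is exact in the following sense: a system without directed cycles that is compatible with a one-to-one plan never has more than $L(n)$ loops (Corollary \ref{upper}). The lower bound itself allows directed cycles. If they are excluded, then symmetric preferences suffice, and for even $n$ exchange is affordable precisely when $n$ is a power of two (Theorem \ref{power}). These economies are worst cases. They use very unequal demands and baskets with fixed proportions, and their exchange value is small compared with total wealth.

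Loops are known to occur when the transport plan is prescribed, as in the mailing problem (e.g. \cite{gilbert}, \cite{book}, \cite{CDM}). In our examples the prescribed plan is served optimally by disjoint segments, so the loops come from exchange alone. The closest earlier result that we know is combinatorial. Mehrabian, Mitsche and Pra\l at \cite{MMP} proved that an $n$-vertex graph with a good edge-labelling, a notion from \cite{BCP}, has at most $\frac n2\log_2n$ edges. Hypercubes attain this bound (\cite{ACGH}), and a related uniqueness condition appears in the gossip problem (\cite{seress}). The theorem of \cite{MMP} gives Corollary \ref{upper} when shipments meet only two at a time, and we borrow from its proof the idea of counting the sources upstream of a point. Theorem \ref{euler} covers arbitrary bundling and arbitrary plans. The extremal network is the classical butterfly, with its bit-by-bit routing (see \cite{leighton}). Our main contribution is to show that an economy can make this many loops unavoidable.

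Section 2 recalls the model and the butterfly. Section 3 proves the upper bound, and then builds the examples from three ingredients: preferences, a rigidity property of routes, and locations. Section 4 draws the consequence for $H_{\alpha,\sigma}$.

The following symbols are used throughout.
\begin{itemize}
\item $X$: a compact convex set with nonempty interior in $\mathbb{R}^m$, $m\geq2$.
\item $\Omega(\bar q)$, $\Omega_0(\bar q)$: the systems compatible with the plan $\bar q$, and those among them without directed cycles.
\item $g_{ij}$: the route from $x_i$ to $y_j$.
\item $N(G)$, $\chi(G)$, $\beta(G)$: the number of routes, the Euler characteristic and the number of loops of $G$.
\item $I$, $J$: the $n\times n$ identity matrix and all-ones matrix.
\end{itemize}

\section{Transport Systems and Their Exchange Value}

\subsection{The Model}

We follow \cite{XX}. There are $k$ sources $x_i$ and $\ell$ consumers $y_j$, at distinct points of $X$. Consumer $j$ has a continuous, concave, increasing utility $u_j$ on $\mathbb{R}^k_+$, positive prices $p_j=(p_{1j},\dots,p_{kj})$ and wealth $w_j>0$. She orders a bundle $\bar q_j$ that maximizes $u_j$ subject to $p_j\cdot\bar q_j\leq w_j$. These bundles are the columns of a matrix $\bar q$ of total mass one. Its row sums $m_i$ and column sums $n_j$, assumed positive, define $\mathbf a=\sum m_i\delta_{x_i}$ and $\mathbf b=\sum n_j\delta_{y_j}$. A \textit{plan} is a nonnegative matrix $q$ with these row and column sums.

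A transport path, or \textit{system}, $G\in Path(\mathbf a,\mathbf b)$ is a finite directed graph with vertices in $X$, straight edges $e=[e^-,e^+]$ and weights $w(e)>0$, such that $\partial G=\mathbf b-\mathbf a$. We discard isolated vertices. A crossing of two edges away from the vertices is not a junction. The cost of $G$ is
\[
\Ma(G)=\sum_e w(e)^\alpha\, length(e).
\]
A \textit{walk} always follows the directions of the edges and may repeat vertices. A \textit{route} is a walk from some $x_i$ to some $y_j$ with distinct vertices. As in \cite{XX}, we require that there be at most one route $g_{ij}$ for each pair $(i,j)$. A plan $q$ is \textit{compatible} with such a $G$ if $q_{ij}=0$ whenever $g_{ij}$ is missing, and
\begin{equation}
\sum_{(i,j):\,e\subseteq g_{ij}}q_{ij}=w(e)\quad\text{for every edge }e. \label{compat}
\end{equation}
The systems compatible with $\bar q$ form the set $\Omega(\bar q)$. Put
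\[
S(q)=\sum_j\min\{p_j\cdot z: z\in\mathbb{R}^k_+,\ u_j(z)\geq u_j(q_j)\}.
\]
The exchange value $\V(G)$ of $G\in\Omega(\bar q)$ is the maximum of $S(q)-S(\bar q)$ over the plans $q$ that are compatible with $G$ and satisfy $u_j(q_j)\geq u_j(\bar q_j)$ for all $j$. The star $\bar G$ is compatible with every plan, so $0\leq\V(G)\leq\V(\bar G)$.

We call $\bar q$ \textit{diagonal} if $k=\ell=n$ and $\bar q_{ij}=0$ for $i\neq j$. In that case the $n$ routes $g_{jj}$ are called the \textit{lines} of $G$. By (\ref{compat}), every edge lies on a line.

\subsection{Routes and Loops}

The number of \textit{loops} $\beta(G)$ is the first Betti number of the underlying undirected graph. It equals the number of components minus $\chi(G)$, where $\chi(G)=|V(G)|-|E(G)|$.

Let $\Omega_0(\bar q)$ consist of the members of $\Omega(\bar q)$ without directed cycles. This is the class one obtains if uniqueness is required of all walks from $x_i$ to $y_j$, and not only of routes.

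When counting in a system $G\in\Omega_0(\bar q)$, we treat it as an abstract graph and attach a pendant edge before each source and after each consumer. Sources and consumers then have degree one, while $\chi$, $\beta$ and $N$ do not change. Let $A_v$ be the set of $i$ such that some walk leads from $x_i$ to the vertex $v$, and let $B_v$ be the set of $j$ such that some walk leads from $v$ to $y_j$. Both sets are nonempty, because every edge lies on a route. Write $A_e=A_{e^-}$ and $B_e=B_{e^+}$. As no walk repeats a vertex,
\begin{equation}
e\subseteq g_{ij}\iff (i,j)\in A_e\times B_e. \label{rect}
\end{equation}
By uniqueness of routes, at any vertex $v$ other than a source or consumer, $A_v$ is the disjoint union of the sets $A_e$ over the edges entering $v$. Likewise $B_v$ is the disjoint union of the sets $B_e$ over the edges leaving $v$.

\begin{example}[The butterfly]\label{butterfly}
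Let $n=2^{r+1}$ with $r\geq1$, and let $Q=\{0,1\}^r$. For $a\in Q$, write $a^t$ for the word obtained by flipping the $t$-th bit, and $a^*$ for the word obtained by flipping all bits. The $r$-cube is the graph on $Q$ with edges $\{a,a^t\}$. Name the $n$ indices $a$ and $\hat a$, where $a\in Q$.

The graph $F_n$ has junctions $(a,t)$ for $a\in Q$ and $0\leq t\leq r$. Its edges are
\begin{gather*}
(a,t-1)\to(a,t),\qquad (a,t-1)\to(a^t,t)\qquad(1\leq t\leq r),\\
x_a\to(a,0),\qquad x_{\hat a}\to(a,0),\qquad (a,r)\to y_a,\qquad (a^*,r)\to y_{\hat a}.
\end{gather*}
The only walk from $(a,0)$ to $(b,r)$ corrects the bits of $a$ in increasing order. Let $[a,b]\subseteq Q$ be the set of words it visits. Thus all $n^2$ routes exist and are unique.

The line $g_{aa}$ flips no bit and the line $g_{\hat a\hat a}$ flips every bit, so each edge lies on exactly one line. Giving each edge the mass of its line makes $F_n$ compatible with any given diagonal plan. An edge entering level $t$ has $|A_e|=2^t$ and $|B_e|=2^{r+1-t}$, and an edge entering a consumer has $|A_e|=n$ and $|B_e|=1$. So each edge lies on $n$ routes, and as formal sums of edges,
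\begin{equation}
\sum_{i,j}g_{ij}=n\sum_j g_{jj}. \label{uniform}
\end{equation}
If $c\in[a,b]$, then $g_{ab}$ meets $g_{cc}$. Exchanging their tails, as in \cite[Proposition 3.9]{XX}, gives
\begin{equation}
g_{ab}+g_{cc}=g_{ac}+g_{cb}. \label{swap}
\end{equation}
Finally, $\beta(F_n)=2r2^r-(r+1)2^r+1=L(n)$. Figure \ref{fig} shows $F_4$.
\end{example}

\section{Loops Of A Transport System}

\subsection{Transport Plans and Loops}

We first bound the topology of a system by the size of the plan that it serves.

\begin{theorem}\label{euler}
If $\bar q$ has $s$ nonzero entries and $G\in\Omega_0(\bar q)$, then
\begin{equation}
k+\ell-\chi(G)\leq s+\frac s2\log_2\frac{N(G)}{s}. \label{eulerineq}
\end{equation}
\end{theorem}

\begin{proof}
If three or more edges enter a vertex $v$, redirect two of them to a new vertex and join that vertex to $v$. This preserves $\chi$, $N$ and the uniqueness of routes. So we may assume that every vertex other than a source is entered by one or two edges. Call it a \textit{merge} in the second case. There are $|E(G)|-(|V(G)|-k)=k-\chi(G)$ merges.

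Call the route $g_{ij}$ \textit{used} if $\bar q_{ij}>0$. Let $\Sigma_j=\{i:\bar q_{ij}>0\}$, $s_j=|\Sigma_j|$ and $N_j=|A_{y_j}|$. As $v$ moves along a used route $g_{ij}$, the quantity
\[
\log_2\frac{|A_v|}{|A_v\cap\Sigma_j|}
\]
starts at $0$, ends at $\log_2(N_j/s_j)$, and changes only on entering a merge. Let $\Delta_v$ be the sum of its changes at the merge $v$, over all used routes through $v$. By concavity of the logarithm,
\begin{equation}
\sum_v\Delta_v=\sum_j s_j\log_2\frac{N_j}{s_j}\leq s\log_2\frac{N(G)}s. \label{total}
\end{equation}

Let $e'$ and $e''$ be the edges entering $v$, and put $t=|A_{e'}|/|A_v|\in(0,1)$. For $j\in B_v$ let $s_j'=|A_{e'}\cap\Sigma_j|$ and $s_j''=|A_{e''}\cap\Sigma_j|$. By (\ref{rect}), these count the used routes to $y_j$ through $e'$ and $e''$. Hence, with $0\log_2 0=0$,
\[
\Delta_v=\sum_{j\in B_v}\left(s_j'\log_2\frac{s_j'}{t(s_j'+s_j'')}+s_j''\log_2\frac{s_j''}{(1-t)(s_j'+s_j'')}\right).
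\]
Each summand is nonnegative by the log-sum inequality. Suppose that $s_j's_j''=0$ for all $j\in B_v$. Since each of $e'$ and $e''$ lies on a used route, we then have
\[
\Delta_v\geq\log_2\frac1t+\log_2\frac1{1-t}\geq2.
\]
By (\ref{total}), there are at most $\frac s2\log_2(N(G)/s)$ merges of this kind.

For fixed $j$, the used routes to $y_j$ form a tree rooted at $y_j$ with $s_j$ sources as leaves. So exactly $s_j-1$ merges have $j\in B_v$ and $s_j's_j''>0$. The remaining merges therefore number at most $s-\ell$. Adding the two counts gives (\ref{eulerineq}).
\end{proof}

\begin{corollary}\label{upper}
If $\bar q$ is diagonal and $G\in\Omega_0(\bar q)$, then $\beta(G)\leq L(n)$.
\end{corollary}

\begin{proof}
For connected $G$, apply (\ref{eulerineq}) with $k=\ell=s=n$ and $N(G)\leq n^2$. In general, apply this to each component, and note that for positive integers $n_1,n_2$,
\[
L(n_1+n_2)-L(n_1)-L(n_2)=\frac{n_1}2\log_2\frac{n_1+n_2}{n_1}+\frac{n_2}2\log_2\frac{n_1+n_2}{n_2}-1\geq0.\qedhere
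\]
\end{proof}

\begin{remark}
Equality in (\ref{eulerineq}) also occurs for plans that are not diagonal. Let $n\geq4$ be a power of two dividing $k$ and $\ell$. Split the sources and the consumers into groups of $n$, and join each group of sources to each group of consumers by its own copy of $F_n$. A plan supported on the lines of these copies has $s=k\ell/n$, and there are $\frac s2\log_2n+s-\ell$ merges.

Directed cycles must be excluded in Corollary \ref{upper}. Two lines may pass through any number of common vertices in opposite orders without creating a second route.
\end{remark}

\subsection{Preferences and Exchange Patterns}

Next we design preferences for which exchange value is all or nothing.

\begin{definition}
An \textit{exchange pattern} is an $n\times n$ integer matrix $D$, $n\geq 2$, with positive off-diagonal entries and with all row and column sums zero. A system \textit{carries} $D$ if all $n^2$ routes exist and $\sum_{e\subseteq g_{ij}}D_{ij}=0$ for every edge $e$.
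\end{definition}

Given a pattern $D$ and masses $m_j>0$ with sum one, put
\[
d_j=-D_{jj},\qquad d=\sum_jd_j,\qquad \delta=\frac1{2n(d+1)}.
\]
Define an economy with $k=\ell=n$ by
\begin{equation}
u_j(z)=z_j+\sum_iz_i+(d_j+\delta)\min_{i\neq j}\frac{z_i}{D_{ij}},\qquad
p_{ij}=\begin{cases}1,&i=j,\\2,&i\neq j,\end{cases}\qquad w_j=m_j. \label{economy}
\end{equation}
Each $u_j$ is piecewise linear, concave, strictly increasing and homogeneous of degree one.

\begin{proposition}\label{allornothing}
In the economy (\ref{economy}), $\bar q$ is diagonal with entries $m_j$. For $G\in\Omega(\bar q)$, we have $\V(G)=\V(\bar G)>0$ if $G$ carries $D$, and $\V(G)=0$ otherwise.
\end{proposition}

\begin{proof}
The minimum in (\ref{economy}) is at most $d_j^{-1}\sum_{i\neq j}z_i$, and $\delta<d_j$. Thus
\[
u_j(z)\leq2z_j+3\sum_{i\neq j}z_i\leq2\,p_j\cdot z,
\]
and $u_j(z)=2\,p_j\cdot z$ exactly when $z$ contains only good $j$. This determines $\bar q$, and it shows that $S(q)=\frac12\sum_ju_j(q_j)$.

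For any plan $q$, put
\[
\tau_j=\min_{i\neq j}\frac{q_{ij}}{D_{ij}},\qquad \tau=\min_j\tau_j,\qquad
\rho_{ij}=q_{ij}-\tau_jD_{ij}\geq0\quad(i\neq j),\qquad\rho=\sum_{i\neq j}\rho_{ij}.
\]
Column $j$ of $q$ has sum $m_j$, so
\begin{equation}
u_j(q_j)-u_j(\bar q_j)=\delta\tau_j-\sum_{i:\,i\neq j}\rho_{ij}. \label{gainj}
\end{equation}
Row $i$ and column $i$ of $q$ have equal sums, which gives
\[
\sum_{j:\,j\neq i}D_{ij}(\tau_i-\tau_j)=\sum_{j:\,j\neq i}(\rho_{ij}-\rho_{ji})\leq\rho.
\]
Choose $i$ with $\tau_i$ largest. Since $D_{ij}\geq1$, we get $\tau_j\leq\tau+\rho$ for every $j$. Summing (\ref{gainj}) and using $n\delta\leq\frac12$, we obtain
\begin{equation}
2\left(S(q)-S(\bar q)\right)\leq n\delta\tau-\frac\rho2. \label{gain}
\end{equation}

We have $\tau\leq\tau^*:=\min_jm_j/d_j$, so $\V(G)\leq n\delta\tau^*/2$ for every $G$. If $G$ carries $D$, then $\bar q+\tau^*D$ is a compatible plan. By (\ref{gainj}), it benefits every consumer and attains this bound. In particular this holds for $\bar G$, which carries every pattern.

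Conversely, suppose that a plan $q$ compatible with $G$ has $S(q)>S(\bar q)$. By (\ref{gain}), $(d+1)\rho<\tau$. Hence $\tau>0$, and all routes exist. The matrix $Y=q-\bar q-\tau D$ has column sums zero. Its off-diagonal entries $(\tau_j-\tau)D_{ij}+\rho_{ij}$ are nonnegative, with total at most $(d+1)\rho$. So the sum of any set of entries of $Y$ has absolute value less than $\tau$. By (\ref{compat}), for each edge $e$,
\[
\tau\Big|\sum_{e\subseteq g_{ij}}D_{ij}\Big|=\Big|\sum_{e\subseteq g_{ij}}Y_{ij}\Big|<\tau.
\]
The sum on the left is an integer, so it vanishes. Thus $G$ carries $D$.
\end{proof}

\subsection{Exchange Patterns and Loops}

In this subsection $\bar q$ is diagonal. We show that a suitable pattern forces $L(n)$ loops as soon as half of the lines are kept apart. We begin with the symmetric pattern $J-nI$, which $F_n$ carries by (\ref{uniform}).

\begin{proposition}\label{symmetric}
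Let $n$ be even. Suppose that $G\in\Omega_0(\bar q)$ carries $J-nI$, and that $n/2$ of its lines are pairwise vertex-disjoint. Then $n$ is a power of two and $\beta(G)=L(n)$.
\end{proposition}

\begin{proof}
Let $c_e\geq1$ be the number of lines through the edge $e$. By (\ref{rect}), the hypothesis says that
\begin{equation}
|A_e|\,|B_e|=n\,c_e. \label{balanced}
\end{equation}
Call a vertex a \textit{fork} if at least two edges leave it. Along a line, $|B_e|$ starts at $n$ and ends at $1$. It drops strictly at each fork and is constant elsewhere.

Suppose that on every line $|B_e|=n/2^t$ just after the first $t$ forks. This is true for $t=0$. If $n/2^t>1$, then each line passes through exactly one fork $v$ with $|B_v|=n/2^t$, namely its next one. These forks divide the $n$ lines into classes. Each class has at least two lines, because every edge lies on a line. There are at least $n/2$ classes, because disjoint lines belong to different classes. Hence there are exactly $n/2$ classes, of two lines each.

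Each of these forks $v$ is therefore left by two edges, both with $c_e=1$ and $A_e=A_v$. By (\ref{balanced}), their sets $B_e$ have equal size, which must be $n/2^{t+1}$. So the supposition holds for $t+1$.

The induction can stop only when $n/2^t=1$. Thus $n$ is a power of two, and $G$ has $\frac n2\log_2n$ forks, each left by two edges. Counting edges by their initial vertices gives $-\chi(G)=\frac n2\log_2n-n$. Since all routes exist, $G$ is connected, and $\beta(G)=L(n)$.
\end{proof}

\begin{example}[A ring road]\label{ring}
Proposition \ref{symmetric} fails if directed cycles are allowed. Let $n=2h\geq6$, and take a directed cycle $v_1,\dots,v_h$. For each $i$, let one line enter and leave the cycle at $v_i$, and let another enter at $v_i$ and leave at $v_{i-1}$. The first $h$ lines are disjoint. Each edge of the cycle lies on $h-1$ lines and on $4\binom h2=n(h-1)$ routes. So this system carries $J-nI$ and has only one loop.
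\end{example}

To obtain a lower bound on all of $\Omega(\bar q)$, we perturb the pattern. Let $n=2^{r+1}$, with indices as in Example \ref{butterfly}, and let $U_{ij}$ denote the matrix units. List as $\omega_0,\dots,\omega_{R-1}$ the matrices
\[
U_{ab}+U_{cc}-U_{ac}-U_{cb},\qquad a,b\in Q,\quad c\in[a,b]\setminus\{a,b\},
\]
and put
\begin{equation}
D^*=3^R(J-nI)+\sum_{\nu<R}3^\nu\omega_\nu. \label{Dstar}
\end{equation}
Each $\omega_\nu$ has entries $0,\pm1$ and zero row and column sums, so $D^*$ is an exchange pattern. By (\ref{uniform}) and (\ref{swap}), $F_n$ carries $D^*$.

\begin{lemma}\label{meet}
If $G\in\Omega(\bar q)$ carries $D^*$, then $g_{ab}$ and $g_{cc}$ share a vertex whenever $a,b\in Q$ and $c\in[a,b]$.
\end{lemma}

\begin{proof}
We may assume $c\neq a,b$. Fix an edge $e$, and let $z_\nu$ be the sum of the entries of $\omega_\nu$ over the pairs with $e\subseteq g_{ij}$. Then $|z_\nu|\leq2$ and $\sum_\nu3^\nu z_\nu\equiv0\pmod{3^R}$. Reducing modulo $3,9,\dots$ in turn shows that every $z_\nu$ is zero. Hence (\ref{swap}) holds in $G$. The route $g_{ac}$ starts on $g_{ab}$, ends on $g_{cc}$, and uses only edges of these two routes. So they share a vertex.
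\end{proof}

\begin{proposition}\label{rigid}
Suppose that $G\in\Omega(\bar q)$ carries $D^*$, and that the lines $P_a=g_{aa}$, $a\in Q$, are pairwise vertex-disjoint. Then $\beta(G)\geq L(n)$, and the underlying graph of $G$ has the $r$-cube as a minor.
\end{proposition}

\begin{proof}
Call a vertex \textit{free} if it lies on no $P_a$. For $a\neq b$, a \textit{link} from $a$ to $b$ is a walk from $P_a$ to $P_b$ whose inner vertices are free.

\smallskip
\textit{Step 1: links follow the edges of the cube, in order.}
A walk from $P_a$ to $P_b$ meets $P_c$ for every $c\in[a,b]$. To see this, extend it along $P_a$ and $P_b$ to a walk from $x_a$ to $y_b$. Erasing closed subwalks leaves $g_{ab}$, which meets $P_c$ by Lemma \ref{meet}. If $c\neq a,b$, the meeting point is not on the two added pieces.

It follows that a link from $a$ goes to some $a^t$. Call $t$ its \textit{type}. Moreover,
\begin{equation}
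\text{the types of the successive links in any walk never decrease.} \label{order}
\end{equation}
Indeed, suppose a link from $a$ to $a^{t'}$ were followed next by one of type $t<t'$. We would have a walk from $P_a$ to $P_{a^{tt'}}$ that misses $P_{a^t}$, although $a^t\in[a,a^{tt'}]$.

Thus, in a walk from $P_a$ to $P_b$, the links of type $t$ form one block, which moves back and forth along one edge of the cube. The block has odd length exactly when $a$ and $b$ differ in bit $t$. In particular, the route from $x_a$ to $y_{a^t}$ contains a link from $a$ to $a^t$, which we call $\lambda_{a,t}$. Any link from $a$ to $a^t$ becomes this same route when its closed subwalks are erased and it is extended along $P_a$ and $P_{a^t}$. So all links from $a$ to $a^t$ start at the same vertex, namely the last vertex of that route on $P_a$.

\smallskip
\textit{Step 2: a restriction on how links can meet.}
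For a free vertex $z$, let $\In(z)$ be the set of $a\in Q$ for which some walk from $P_a$ to $z$ has only free inner vertices. Define $\Out(z)$ in the same way, using walks from $z$ to $P_a$. By Step 1, each element of $\In(z)$ is equal or adjacent to each element of $\Out(z)$. We claim that
\begin{equation}
\text{if $a\in\In(z)$ and $a^t,a^{t'}\in\Out(z)$ with $t<t'$, then $\In(z)=\{a\}$.} \label{private}
\end{equation}

Suppose that $b\in\In(z)$ and $b\neq a$. The words $a^t$ and $a^{t'}$ are at distance two, so $b$ is adjacent to both, and $b=a^{tt'}$. Put $c=a^t$, and take a link $W$ through $z$ from a vertex $v_1\in P_a$ to a vertex $v_2\in P_c$. Changing its part after $z$ shows that $v_1$ starts a link from $a$ to $a^{t'}$. Changing its part before $z$ shows that $v_2$ ends a link from $b$ to $c$, which has type $t'$.

Now consider the route from $x_c$ to $y_{a^{t'}}$. Its only odd blocks are those of types $t$ and $t'$. Its last link of type $t$ goes from $c$ to $a$, and starts at some vertex $v_0\in P_c$. Its first link of type $t'$ goes from $a$ to $a^{t'}$, so it starts at $v_1$. After $v_0$ the route does not return to $P_c$, since no further link changes bit $t$. Following it from $v_0$ to $v_1$, and then following $W$, we get a walk from $v_0$ to $v_2$ that leaves $P_c$ at once and has no inner vertex on $P_c$.

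If $v_0$ strictly precedes $v_2$ on $P_c$, this detour, with closed subwalks erased, gives a second route from $x_c$ to $y_c$. Otherwise we can arrive at $v_2$ by a link of type $t'$, follow $P_c$ to $v_0$, and leave by a link of type $t$, contrary to (\ref{order}). This proves (\ref{private}).

\smallskip
\textit{Step 3: counting loops.}
For each $a\in Q$ we grow a tree $T_a$, starting from $P_a$. For $t=1,\dots,r$, add the part of $\lambda_{a,t}$ that follows its last vertex already in the tree. This part is nonempty, since the tree does not yet meet $P_{a^t}$. Call its first edge a \textit{spur} of $a$.

A spur of $a$ starts either on $P_a$ or at a free vertex $z$ lying on two of the links $\lambda_{a,t}$. In the second case $\In(z)=\{a\}$ by (\ref{private}), so $z$ lies in no other tree $T_b$. Hence spurs of different words start at different vertices, and $G'=\bigcup_aT_a$ has $r2^r$ distinct spurs.

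Every vertex $v$ of $G'$, other than the $2^r$ vertices $y_a$, is also left by an edge of $G'$ that is not a spur. If $v\in P_a$, take the next edge of $P_a$. If $v$ is free, choose a tree containing it, and take the edge leaving $v$ that was added together with $v$. This edge is not a spur of that tree, and a spur of another tree cannot start at $v$. Therefore $|E(G')|\geq|V(G')|-2^r+r2^r$, and
\[
\beta(G)\geq\beta(G')\geq r2^r-2^r+1=L(n).
\]

\smallskip
\textit{Step 4: the minor.}
Call a word even or odd according to the sum of its bits. Let $z$ be a free vertex on some $\lambda_{a,t}$ with $a$ even. If $a$ is the only even word in $\In(z)$, assign $z$ to $a$. Otherwise (\ref{private}) shows that $a^t$ is the only odd word in $\Out(z)$, and we assign $z$ to $a^t$. The assignment depends only on $z$.

The set $\In(z)$ can only grow along a link. So on $\lambda_{a,t}$ the vertices assigned to $a$ precede those assigned to $a^t$. For $c\in Q$, take $P_c$ together with the vertices assigned to $c$. These sets are disjoint and connected, and an edge joins two of them whenever their words are adjacent.
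\end{proof}

\subsection{Transportation Cost and Loops}

It remains to choose locations and masses that keep half of the lines apart. Throughout this subsection, fix
\[
0<\alpha<1,\qquad0<\epsilon<1,\qquad\Lambda\geq2,
\]
an even $n\geq4$, and any distinct points $x_1,\dots,x_n$ in the interior of $X$.

Choose a unit vector $\xi$ for which the numbers $\xi\cdot x_j$ are distinct, and let $\gamma$ be the least gap between them. Put $y_j=x_j+\eta\xi$, where $0<\eta<\gamma/(n\Lambda)$ is small enough that every $y_j$ is interior to $X$. Choose $\theta\in(0,1)$ with
\begin{equation}
n\,\theta^\alpha\operatorname{diam}X<\epsilon\eta. \label{theta}
\end{equation}
Declare half of the indices \textit{heavy}. When $n$ is a power of two, these are the indices $a\in Q$. Let $m_j=\mu$ for heavy $j$ and $m_j=\theta\mu$ for the others, with $\mu$ chosen so that $\sum m_j=1$. Let $\bar q$ be the diagonal plan with these entries, and let $G_0\in\Omega_0(\bar q)$ consist of the $n$ disjoint segments $[x_j,y_j]$. Its cost $C_0$ satisfies
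\begin{equation}
\tfrac n2\eta\mu^\alpha\leq C_0=\eta\sum_jm_j^\alpha\leq n\eta\mu^\alpha. \label{C0}
\end{equation}

\begin{lemma}\label{geometry}
With these choices the following hold.
\begin{enumerate}
\item $G_0$ minimizes $\Ma$ in $Path(\mathbf a,\mathbf b)$.
\item If $G\in\Omega(\bar q)$ and $\Ma(G)\leq\Lambda C_0$, then the heavy lines of $G$ are pairwise vertex-disjoint.
\item If $n$ is a power of two, then $F_n$ can be placed in $X$ with $\Ma(F_n)<(1+\epsilon)C_0$. When $m\geq3$, this can be done without crossings.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The intervals $(\xi\cdot x_j,\xi\cdot y_j)$ are disjoint. For almost every $t$ in the $j$-th interval, any transport path has net flow $m_j$ across the hyperplane $\{\xi\cdot z=t\}$. By subadditivity, the edges crossing it have $\sum w(e)^\alpha\geq m_j^\alpha$. Integrating in $t$ shows that the cost is at least $C_0$.

(2) If two heavy lines share a vertex, their union joins two sources by edges of weight at least $\mu$. Then $\Ma(G)\geq\gamma\mu^\alpha>\Lambda C_0$, by (\ref{C0}) and the choice of $\eta$.

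(3) Place the junctions $(a,0),\dots,(a,r)$ in this order inside the segment $[x_a,y_a]$. The heavy lines cost at most $C_0$. There are $\frac n2(r+2)\leq\frac{n^2}2$ other edges, each costing at most $(\theta\mu)^\alpha\operatorname{diam}X$. By (\ref{theta}) and (\ref{C0}), together they cost less than $\epsilon C_0$. A small generic displacement of the junctions preserves the strict inequality. It removes all overlaps, and also all crossings when $m\geq3$.
\end{proof}

\begin{theorem}\label{main}
Let $n\geq4$ be a power of two. Consider the economy (\ref{economy}) with $D=D^*$ and with the locations and masses above. Then:
\begin{enumerate}
\item the minimal cost $C_0$ is attained by $n$ disjoint segments compatible with $\bar q$;
\item the system $F_n\in\Omega_0(\bar q)$ has $\Ma(F_n)<(1+\epsilon)C_0$ and $\V(F_n)=\V(\bar G)>0$;
\item every $G\in\Omega(\bar q)$ with $\V(G)>0$ and $\Ma(G)\leq\Lambda C_0$ satisfies
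\[
\beta(G)\geq\frac n2\log_2n-n+1,
\]
with equality if $G$ has no directed cycle. Moreover, every such $G$ has the cube of dimension $\log_2n-1$ as a minor.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (1) and (2) follow from Lemma \ref{geometry} and Proposition \ref{allornothing}, since $F_n$ carries $D^*$. A system as in (3) carries $D^*$ by Proposition \ref{allornothing}, and its heavy lines are disjoint by Lemma \ref{geometry}. Now apply Proposition \ref{rigid} and Corollary \ref{upper}.
\end{proof}

\begin{corollary}
Let $m=2$ and $n\geq32$ in Theorem \ref{main}. If the edges of $G\in\Omega(\bar q)$ meet only at common endpoints and $\V(G)>0$, then $\Ma(G)>\Lambda C_0$.
\end{corollary}

\begin{proof}
Otherwise the planar graph $G$ has the $4$-cube as a minor. The $4$-cube is bipartite with $16$ vertices and $32>2\cdot16-4$ edges, so it is not planar.
\end{proof}

For $D=J-nI$, the utilities in (\ref{economy}) take the symmetric form
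\[
u_j(z)=z_j+\sum_iz_i+(n-1+\delta)\min_{i\neq j}z_i.
\]
They make no reference to binary words. Nevertheless, they single out the powers of two.

\begin{theorem}\label{power}
Let $n\geq4$ be even. In the economy (\ref{economy}) with $D=J-nI$ and with the locations and masses above, the following are equivalent:
\begin{enumerate}
\item $n$ is a power of two;
\item some $G\in\Omega_0(\bar q)$ has $\V(G)=\V(\bar G)$ and $\Ma(G)<(1+\epsilon)C_0$;
\item some $G\in\Omega_0(\bar q)$ has $\V(G)>0$ and $\Ma(G)\leq\Lambda C_0$.
\end{enumerate}
Every system as in (3) has exactly $L(n)$ loops.
\end{theorem}

\begin{proof}
If (1) holds, then $F_n$ satisfies (2), by (\ref{uniform}), Proposition \ref{allornothing} and Lemma \ref{geometry}. Since $\V(\bar G)>0$, (2) implies (3). A system as in (3) carries $J-nI$ and has disjoint heavy lines, so Proposition \ref{symmetric} gives (1) and the last assertion.
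\end{proof}

\section{The Optimal Transport Problem With Exchange Value}

Problem 4.1 of \cite{XX} asks for a minimizer in $\Omega(\bar q)$ of
\[
H_{\alpha,\sigma}(G)=\Ma(G)-\sigma\V(G).
\]
One might expect a large $\sigma$ to favor the star $\bar G$, or some other tree. In our economy this never happens. The next statement concerns all nearly optimal systems, so it does not presuppose that the infimum is attained.

\begin{theorem}
Let $0<\alpha<1$ and $\sigma_0>0$, and let $n\geq4$ be a power of two. There exist an economy with $n$ sources and $n$ consumers, and a number $\kappa>0$, with the following properties. The functional $H_{\alpha,0}$ is minimized by $n$ disjoint segments. For every $\sigma\geq\sigma_0$, each $G\in\Omega(\bar q)$ with
\begin{equation}
H_{\alpha,\sigma}(G)<\inf_{\Omega_0(\bar q)}H_{\alpha,\sigma}+\kappa \label{near}
\end{equation}
has at least $L(n)$ loops, and exactly $L(n)$ if it has no directed cycle.
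\end{theorem}

\begin{proof}
Take the economy of Theorem \ref{main} with $\epsilon=\frac12$ and $\Lambda=2$. Multiplying all prices and wealths by one constant leaves $\bar q$ unchanged and multiplies $\V$ by that constant. So we may assume that $\sigma_0\V(\bar G)=\frac12C_0$. Put $\kappa=\frac32C_0-\Ma(F_n)>0$. If $G$ satisfies (\ref{near}), then
\[
H_{\alpha,\sigma}(G)<H_{\alpha,\sigma}(F_n)+\kappa=\tfrac32C_0-\sigma\V(\bar G)\leq C_0.
\]
Since $\Ma(G)\geq C_0$, this forces $\V(G)>0$. Since $\V(G)\leq\V(\bar G)$, it also forces $\Ma(G)<\frac32C_0$. Part (3) of Theorem \ref{main} now applies.
\end{proof}

Condition (\ref{near}) holds eventually along every minimizing sequence, whether taken in $\Omega(\bar q)$ or in $\Omega_0(\bar q)$. Hence a method that solves the problem one topological class at a time, as suggested in \cite{XX}, must include classes with at least $L(n)$ loops when $n\geq4$ is a power of two. For diagonal plans and systems without directed cycles, Corollary \ref{upper} shows that it never needs more.

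\end{document}
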